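# Can Any Algorithm Know Which Constraints Belong Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dantzig–Wolfe reformulation is only as strong as the set of constraints that it convexifies. Lian et al. (2026) showed that finding a good set is expensive for methods that see nothing but bounds. We prove that, in the worst case, reading the entire formulation is of almost no help. Suppose that some $w$ of the $k$ constraint families together close the integrality gap. A blind guess can discard $\lfloor k/(2w)\rfloor$ families and keep this bound with probability one half. We show that discarding $k/w^{1-\varepsilon}$ families while keeping any improvement over the LP bound is NP-hard. Branching and cutting do not repair the loss. It is NP-hard to distinguish programs that $k^\varepsilon$ families solve at the root from programs that need $2^{N^{\Omega(1)}}$ nodes, where $N$ is the number of variables. The node bound allows arbitrary disjunctions and exact pricing, and every node may intersect all reformulations that keep up to 99 percent of the rows. It also holds unconditionally on explicit programs. For bounded budgets, the Strong Exponential Time Hypothesis turns the oracle bounds of Lian et al. into bounds on running time with the same exponents.

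## 1 Introduction

Dantzig–Wolfe (DW) reformulation (Dantzig and Wolfe, 1960) tightens an integer program by optimizing over the integer hull of a selected part of its constraints. The selected part must be rich enough to raise the bound and small enough to serve as a pricing problem. An experienced modeler often knows such a part. Automatic decomposition tries to recover it from the formulation.

Lian et al. (2026) isolated the main obstacle. Several constraint families can raise the bound together although no proper subset of them has any effect. They called such a set a zero-marginal group. They proved that a method limited to bound evaluations needs a covering number of evaluations to find one, and they proposed to avoid this cost by letting a language model read the formulation. As they point out, the groups in their hard programs can be read from the matrix. Their bounds therefore leave open whether some efficient reader can always replace the modeler.

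A second question matters as much to a solver. A method that misses the best decomposition could compensate by taking larger blocks, combining many decompositions, adding cuts, or branching. Is knowledge of the right decomposition ever indispensable?

We answer both questions and make three contributions.

- **Reading is almost no better than guessing.** When a group has at most $w$ families, a random choice safely discards about a fraction $1/(2w)$ of the families. Unless P = NP, no polynomial-time algorithm safely discards a fraction $1/w^{1-\varepsilon}$. This holds even when the group closes the whole gap and every bound within the budget is computable in polynomial time (Theorem 1 and Corollary 1).
- **Branch-cut-and-price does not compensate.** We prove an exponential lower bound on tree size that holds for all decompositions at once. Blocks may overlap, change between nodes, and contain all but a vanishing fraction of the rows. Their pricing problems are solved for free, and disjunctions have arbitrary coefficients (Theorem 1 and Corollary 2).
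- **The oracle exponents are the true exponents.** Under the Strong Exponential Time Hypothesis (SETH) and a bounded budget, a group of $w$ families takes time $k^{w-o(1)}$ to find. A prediction that misses $e$ members leaves time $k^{e-o(1)}$ (Theorem 2).

## 2 Related Literature

**Strength and choice of DW reformulations.** Geoffrion (1974) described the DW bound through integer hulls, and Guignard and Kim (1987) intersected several such hulls. Bastubbe et al. (2018) and Lübbecke and Witt (2018) studied how the bound depends on the selected rows. Bergner et al. (2015) select rows automatically from the matrix. The closest work is that of Lian et al. (2026), from which we take gains, groups, budgets, and predictions. They also prove that combining known groups optimally is NP-hard. In their hard instances, a set of positive gain is easy to find.

**Small infeasible subsystems.** A group in our programs is a minimal infeasible subsystem at the level of families. Fischetti (2026) treats smallest infeasible subsystems of integer programs computationally. Umans (1999) introduced dispersers as a way to create large approximation gaps for minimization problems of this kind, and our encoding of an assignment as a set of families follows that idea. We combine the extractors of Guruswami et al. (2009) with the two-point sampling of Chor and Goldreich (1989) to reach the threshold $1/w$.

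**Lower bounds for branching and cutting.** Branch-and-bound with general disjunctions is the Stabbing Planes proof system of Beame et al. (2018). Dadush and Tiwari (2020) and Dey et al. (2023) proved lower bounds for programs with exponentially many rows. Gläser and Pfetsch (2023) proved the first bound of the form $2^{N^{\Omega(1)}}$ for compact pure integer programs. Sheshadri (2026) proved exponential bounds for semidefinite Lovász–Schrijver proofs. None of these systems has a step that convexifies most of the program, and we know of no earlier lower bound that permits one.

**Hardness of proof search.** Atserias and Müller (2020) showed that finding short resolution proofs is NP-hard. Göös et al. (2020) extended this to cutting planes by a multiparty version of the lifting method of Garg et al. (2018). Our layered clauses adapt the Atserias–Müller idea of forcing an exponential tree into polynomially many cells. We use the pointer encoding and the product sets of Göös et al. Like Gläser and Pfetsch, we treat the smaller and the larger subtree of a node differently. The main addition is a single fractional point that lies in the integer hulls of many nearly complete subsystems.

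## 3 DW Relaxations and Branch-and-Price Trees

Consider a binary program with $N$ variables, objective $\min cx$, and rows partitioned into a set $F$ of $k$ families. Write $\mathrm{LP}$ for its linear relaxation. For a set $R$ of rows or families, let $X_R$ be the set of binary points that satisfy $R$. For $T\subseteq F$, put
$$z(T)=\min\{cx: x\in \mathrm{LP}\cap\operatorname{conv}X_T\},\qquad g(T)=z(T)-z(\emptyset).$$
Then $z(\emptyset)=z_{\mathrm{LP}}$, $z(F)=z_{\mathrm{IP}}$, and the *gain* $g$ is nondecreasing. A set $W$ of at least two families is a *zero-marginal group* if $g(W)>0$ and all its proper subsets have gain zero.

**Definition 1 (tree).** A *tree* is a finite rooted binary tree in which the two edges below each inner node carry real inequalities $ax\ge a_0$ and $ax\le a_1$, exactly one of which holds at each binary point. The *added rows* of a node are the inequalities on its path from the root.

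**Definition 2 ($(\eta,t)$-tree).** A set of rows is *admissible* at a node $v$ if it omits at least a fraction $\eta$ of the original rows and otherwise consists of at most $t$ added rows of $v$. In an $(\eta,t)$-tree, the relaxation at $v$ is
$$P_v=\bigcap_{R\text{ admissible at }v}\operatorname{conv}X_R .$$
The tree *raises the bound* if no leaf relaxation contains a point with $cx\le z_{\mathrm{LP}}$.

For our parameters, every single row is admissible. Hence $P_v$ lies in the LP relaxation of the node and in every DW or Lagrangian decomposition with admissible blocks. No cost is charged for optimizing over $P_v$.

The model also includes cuts. To add an inequality valid for $P_v$, branch on it, and the other child has an empty relaxation. A split cut, and thus a Chvátal–Gomory cut, costs two leaves in the same way. Any number of variable fixings can enter a block as one added row, namely their sum. Some limit $t$ is necessary, because otherwise the omitted rows could be derived as cuts and returned to the block.

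## 4 The Cost of Reading a Decomposition from the Formulation

**Theorem 1 (hidden decomposition).** For every rational $\varepsilon\in(0,1)$, there are $\delta>0$ and a polynomial-time algorithm with the following property. It maps each 3-CNF formula $\varphi$ with sufficiently many variables to a binary program and an integer $w\le k^\varepsilon$. The program has coefficients in $\{0,\pm1\}$, $k$ families with equally many rows, $z_{\mathrm{LP}}=0$, and $z_{\mathrm{IP}}=1$. Let $\eta=w^{\varepsilon-1}$.

(a) *Small group.* If $\varphi$ is satisfiable, some zero-marginal group of at most $w$ families has gain 1.

(b) *Large trees.* If $\varphi$ is unsatisfiable, every $(\eta,N^\delta)$-tree that raises the bound has more than $2^{N^\delta}$ leaves.

(c) *Easy evaluations.* For every $T$ with $|T|\le(1-\eta)k$, the gain $g(T)$ is 0 or 1 and is computable in polynomial time. If it is 1, then $X_T$ is a facet of the binary cube. In that case, a satisfying assignment of $\varphi$, and an LP-based branch-and-bound tree that certifies the bound from the rows of $T$ alone, are computable in polynomial time.

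The program has one *hub* family and many *switch* families. Each switch family requires its switch to be on, and each binary string is associated with a small set of switches. The hub asks for a search tree over the assignments of $\varphi$ that fits into polynomially many cells and reaches no satisfying assignment. A branch may stop early only if a switch associated with its string is off.

If a fraction $\eta$ of the switches may be off, all but polynomially many branches can stop. The selected families then conflict only if they protect every prefix of some satisfying assignment. Appendix A derives (a) and (c) from this.

For (b), we follow the branching tree to a leaf at which every added row is implied by a consistency condition on few cells (Appendix B). By Helly's theorem, at most $N$ blocks suffice to close that leaf. For each of these blocks, we construct four integer solutions whose average is the same point of objective value zero (Appendix C).

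**Corollary 1 (threshold).** Consider programs in which some set $W$ of at most $w\le k^\varepsilon$ families closes the integrality gap.

(a) Discarding $\lfloor k/(2w)\rfloor$ uniformly random families leaves a set that closes the gap with probability at least $1/2$.

(b) Suppose that an algorithm, given the program and $w$, discards at least $k/w^{1-\varepsilon}$ families and leaves a set of positive gain. If it runs in deterministic polynomial time, then P = NP. If it is randomized, runs in polynomial time, and succeeds with inverse-polynomial probability, then RP = NP. If it is a family of polynomial-size circuits, then NP $\subseteq$ P/poly.

Part (a) is a union bound over $W$. For (b), apply the algorithm to the program of Theorem 1, and use part (c) of that theorem to turn its output into a satisfying assignment.

**Corollary 2 (unconditional bound).** There are $\delta>0$ and explicit binary programs with $N$ variables and polynomially many rows on which every $(0.01,N^\delta)$-tree that raises the bound has more than $2^{N^\delta}$ leaves.

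This follows by taking a trivially unsatisfiable $\varphi$, since $\eta\to0$ in the construction.

**Bounded budgets.** At the other end of the range, a candidate has at most $s$ families for a constant $s$. The staged search of Lian et al. then needs $O(k^e)$ evaluations when a predicted set of $w$ families misses $e$ members of the group. The case $e=w$ corresponds to having no prediction.

**Theorem 2 (value of a prediction).** Assume SETH, and fix $2\le e\le w\le s$ and $\varepsilon>0$. Consider binary programs with $O(k\log^2k)$ nonzeros and a zero-marginal group of $w$ families, given together with a prediction that misses at most $e$ of them. No algorithm finds a set of at most $s$ families with positive gain in time $O(k^{e-\varepsilon})$. This holds on a class of programs on which each such set is evaluated in polylogarithmic time.

Appendix D gives the reduction.

## 5 Discussion

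**Implications for automatic decomposition.** Corollary 1 applies to structural detectors, scores computed from LP duals, and trained predictors alike. A language model with polynomially many parameters and reasoning steps is a polynomial-size randomized circuit, whatever its training data. A guarantee for any of these methods must therefore use properties of a particular model class.

**Scope.** The programs are constructed for the proof, so the results are compatible with good performance on applied models. The exponent $\delta$ is small, and we have not optimized it. Disjunctions and cuts are linear in the original variables. Branching on arbitrary functions of the generated columns is not covered.

## 6 Conclusion

The cost of finding zero-marginal groups does not come only from restricted access to the model. In the worst case, an efficient algorithm with the full matrix can discard hardly more constraints than a blind guess. Under a bounded budget, it cannot improve the exponent of enumeration. Larger blocks, exact pricing, cuts, and general branching still leave an exponential difference between programs that have a good decomposition and programs that are NP-hard to tell apart from them.

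## Appendix A. The Program and Its Gains

Throughout, $\varphi$ has $n$ variables, $n$ is large in terms of $\varepsilon$, and logarithms have base 2.

**Parameters.** We use the following case of the extractor theorem of Guruswami et al. (2009). For $4\lambda\le n$, there is a polynomial-time computable map $E:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^{2\lambda}$, where $d=O(\log n)$ with an absolute constant, that has this property. If $\pi$ is uniform on a set of at least $2^{4\lambda}$ strings and $\tau$ is uniform and independent of $\pi$, then $E(\pi,\tau)$ is within total variation distance $1/4$ of uniform.

Fix an absolute integer $c_0$ with $1+n2^d\le n^{c_0}$, and set
$$A=\lceil (c_0+1)/\varepsilon\rceil,\qquad \ell=n^A,\qquad w=n^{A+c_0}.$$
Let $q=2^\lambda$ be the least power of two that is at least $n^4w^{\lceil1/\varepsilon\rceil}$. Put $k=q+1$ and $\kappa=q/\ell$. All these numbers are polynomial in $n$. Since $(A+c_0)(1-\varepsilon)\le A-1$,
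$$w\le k^\varepsilon,\qquad \kappa\ge n^4,\qquad \eta k\ge n\kappa. \tag{1}$$

Identify $\{0,1\}^{2\lambda}$ with $\mathbb F_q^2$, and fix a set $L$ of $\ell$ elements of $\mathbb F_q$. For a string $\pi$ of length at most $n$, padded with zeros, define
$$\Gamma(\pi)=\{a+b\xi:\ \xi\in L,\ (a,b)=E(\pi,\tau)\text{ for some }\tau\}.$$

**Lemma A.1 (hitting).** Let $B\subseteq\mathbb F_q$ with $|B|\ge2\kappa$. For each $i\le n$, fewer than $q^4$ strings $\pi$ of length $i$ satisfy $\Gamma(\pi)\cap B=\emptyset$.

*Proof.* For uniform $(a,b)$, the points $a+b\xi$ with $\xi\in L$ are uniform and pairwise independent. The number of them in $B$ has mean at least 2 and variance at most its mean. By Chebyshev's inequality, at least half of the pairs $(a,b)$ give a point of $B$. If $q^4$ strings avoided $B$, then $E$ would never output such a pair on these strings. Its output would be at distance at least $1/2$ from uniform. ∎

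**Cells.** We first define clauses on bits that are grouped into *cells*.

For each $f\in\mathbb F_q$, there is a *switch cell* with two bits. The switch is *off* if both are zero and *on* otherwise. Each switch also has two *tag cells*, which contain no bits.

The *tree cells* form layers $0,\dots,n$. Layer 0 consists of the root, and every other layer has $8q^4$ cells. A cell in layer $i$ has two kinds of fields.

- The *masked fields* are a busy flag and, if $i<n$, the addresses $u_0,u_1$ of two cells in layer $i+1$. Each binary digit of a masked field is stored as the XOR of two bits, called its shares.
- The *plain fields* are a label $\pi\in\{0,1\}^i$, a stop flag, a name $f\in\mathbb F_q$, and the gate values of the circuit in (H2) below.

A cell that is not busy is *idle*. A busy cell is *stopped* if its stop flag is set and *open* otherwise. The hub imposes four conditions.

- **(H1)** The root is open.
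- **(H2)** In a busy cell, the gate values form an accepting computation of a polynomial-size circuit on the label, stop flag, and name. The circuit checks that a stopped cell has $f\in\Gamma(\pi)$, and that an open cell in layer $n$ has a label that falsifies $\varphi$.
- **(H3)** If a cell in layer $i<n$ is open with label $\pi$, then the cells $u_0$ and $u_1$ are busy and have labels $\pi0$ and $\pi1$.
- **(H4)** If a cell is stopped with name $f$, then switch $f$ is off.

Write (H2) gate by gate, (H3) separately for each address value and label position, and (H4) separately for each name. Each resulting condition involves $O(\log n)$ bits in at most two cells. The hub is therefore a set of polynomially many clauses, each on at most two cells. The plain fields of an idle cell are unconstrained. The clause of switch $f$ states that it is on.

**The binary program.** Let $\nu$ be the total number of bits. Let $m$ be the least power of two that is at least the number of hub clauses and satisfies
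$$m\ge8\nu\Delta,\qquad\text{where }\Delta=1+n(n+2+\log m). \tag{2}$$
The program has the following variables:

- a variable $x_0$, which is the objective to be minimized;
- a *pointer* $p_u\in[m]$ for each cell $u$, written with $\log m$ binary variables;
- a *table* $y_j\in\{0,1\}^m$ for each bit $j$.

The pair $(p,y)$ *encodes* the assignment $\sigma$ with $\sigma_j=y_j[p_u]$, where $u$ is the cell of $j$.

Each clause gives one row for every choice of values $v_u$ for the pointers of its cells. The row states that $x_0=1$, or some variable of these pointers disagrees with the chosen values, or the clause holds with each bit $j$ replaced by $y_j[v_u]$. This statement is a clause, and we write it as a sum of literals that is at least 1.

For a switch clause, the chosen values include those of the two tag cells, which gives $m^3$ rows. These rows form the family $f$. The hub has at most $m^3$ rows, and we repeat rows until it has exactly $m^3$. It is the remaining family.

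A binary point with $x_0=0$ satisfies the rows of a clause exactly when the encoded assignment satisfies the clause. Every point with $x_0=1$ satisfies all rows. The program is built in polynomial time, so we can fix $\delta>0$ with $N^\delta\le n$.

**Proof of Theorem 1(a) and (c).** Every row contains at least two pointer literals. Hence every point of $[0,1]^N$ whose pointer variables equal $1/2$ lies in $\mathrm{LP}$, and $z_{\mathrm{LP}}=0$.

Suppose that an assignment $\sigma$ satisfies the clauses of $T$. Set $x_0=0$, fill each table $y_j$ with $\sigma_j$, and average over all pointer vectors. The result lies in $\mathrm{LP}\cap\operatorname{conv}X_T$, so $g(T)=0$. If the clauses of $T$ are unsatisfiable, then $X_T$ is the facet $x_0=1$ and $g(T)=1$.

When all switches are on, no cell is stopped. Conditions (H1) and (H3) then require $2^n>8q^4$ different labels in layer $n$, which is impossible. Thus $z_{\mathrm{IP}}=1$.

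For $\alpha\in\{0,1\}^n$, let $\alpha_{\le i}$ be its prefix of length $i$. Let $W(\alpha)$ consist of the hub and the families in $\bigcup_{i=1}^n\Gamma(\alpha_{\le i})$. It has at most $1+n2^d\ell\le w$ families. We claim that, for $|T|\le(1-\eta)k$,
$$g(T)=1\iff T\supseteq W(\alpha)\text{ for some }\alpha\text{ that satisfies }\varphi. \tag{3}$$

Let $T\supseteq W(\alpha)$ with $\alpha$ satisfying, and suppose that an assignment satisfies the clauses of $T$. By (H2) and (H4), no cell with label $\alpha_{\le i}$, $i\ge1$, is stopped. By (H1), (H3), and induction, each layer $i$ has an open cell with label $\alpha_{\le i}$. In layer $n$, this contradicts (H2).

Conversely, let $T$ contain no such $W(\alpha)$. If $T$ lacks the hub, turning all switches on satisfies it. Otherwise, let $B$ be the set of switches outside $T$. By (1), $|B|\ge\eta k-1\ge2\kappa$. Say that a string *survives* if no nonempty prefix $\pi$ of it has $\Gamma(\pi)\cap B\ne\emptyset$. By Lemma A.1, fewer than $q^4$ strings of each length survive, and by assumption no satisfying assignment survives.

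Turn off exactly the switches in $B$, and make the root open. Give each one-digit extension of a surviving string its own cell, with addresses set according to (H3). Make that cell open if its label survives, and otherwise stop it with a name in $B$. Leave the other cells idle. This satisfies $T$ and proves (3).

The surviving strings can be listed length by length in polynomial time. This computes $g(T)$ and, when $g(T)=1$, a satisfying $\alpha$ with $W(\alpha)\subseteq T$. Since $w\le(1-\eta)k$, (3) also shows that an inclusion-minimal set $W(\alpha)$ with $\alpha$ satisfying is a zero-marginal group.

It remains to build the certifying tree. Process the layers $i=n,\dots,0$. For each cell $u$ of layer $i$, each $v\in[m]$, and each of the two share patterns that mean busy, consider this clause: $x_0=1$, or $p_u\ne v$, or the table entries at position $v$ differ from this pattern or from the label $\alpha_{\le i}$. Branch on whether the sum of its literals is at least 1 or at most 0, and continue on the first side.

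On the second side, all variables of the clause are fixed. Branch on the $O(\log n)$ entries at position $v$ that hold the stop flag, the name, and the address shares. Then branch on the gate values in order, where each wrong value violates a row. Unless (H1) or (H2) is now violated, one of two cases remains.

- The cell is stopped with a name $f\in W(\alpha)$. Branch on the three pointers of $f$ and the two entries selected by its switch pointer. Every outcome violates (H4) or a row of family $f$.
- The cell is open and $i<n$. Take the cell addressed for the next digit of $\alpha$. Branch on its pointer, its busy shares, and its label digits one at a time. Every outcome violates (H3) or a clause added for layer $i+1$.

Each of these subtrees has polynomial size. Finally, branch on $x_0$ and, on the side $x_0=0$, on the pointer and busy shares of the root. Every outcome violates (H1) or a clause added for layer 0. ∎

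## Appendix B. General Disjunctions

A *position* is an assignment to all bits of some set of cells. The next lemma finds a leaf at which every added row, however dense, is guaranteed by a condition on few cells. Put $h=(n+1)^2+1$.

**Lemma B.1 (local rows).** Let $\mathcal H$ be a collection of positions that contains the empty position. Every tree with at most $2^n$ leaves has a leaf, a position $\rho\in\mathcal H$ on a set $J$ of at most $h$ cells, and a set $\Pi$ of pointer vectors with the following properties.

(i) The vectors of $\Pi$ agree on $J$. They form at least a fraction $2^{-h}$ of all pointer vectors with these values on $J$.

(ii) For each $p\in\Pi$, there is an affine map $A_p$ that sends every assignment $\sigma$ extending $\rho$ to a binary point with $x_0=0$ and pointers $p$ that encodes $\sigma$.

(iii) For each $p\in\Pi$ and each added row of the leaf, there is a set $I$ of at most $h$ cells such that $A_p(\sigma)$ satisfies the row whenever $\sigma$ extends $\rho$ and $\sigma|_I\in\mathcal H$.

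*Proof.* Fix $x_0=0$, and let $V$ be the set of cells. For a nonempty set $\Pi$ of pointer vectors that agree on $J$, define
$$\omega(\Pi,J)=2^{-|J|}\,\frac{|\Pi|}{m^{|V\setminus J|}}\le2^{-|J|}.$$
Call $(\Pi,J)$ *spread* if, for every $u\notin J$ and $v\in[m]$, at most a fraction $2/m$ of $\Pi$ has $p_u=v$. If this fails for some $u$ and $v$, restrict $\Pi$ to $p_u=v$ and add $u$ to $J$. This increases $\omega$. Repeating the step shows that every pair has a spread refinement whose weight $\omega$ is at least as large.

*The walk.* We walk down the tree and maintain a position $\rho\in\mathcal H$ on a set $J$, together with a box $\Pi\times\prod_jY_j$. The vectors of $\Pi$ agree on $J$, and every point of the box encodes an extension of $\rho$. At the root, $J$ is empty and the box is the whole space. The box only shrinks. Let $\theta=2^{-n-1}$.

At an inner node, call a child with at most half of the leaves *light* and the other child *heavy*. On binary points, the row of the light child has the form
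$$\psi(p)+\sum_j\psi_j(y_j)\ge0 \tag{4}$$
for real functions $\psi$ and $\psi_j$. The row of the heavy child holds exactly where (4) fails.

*Supported pointers.* Call $p\in\Pi$ *supported* if there is a spread pair $(\Pi_p,J_p)$ with $\Pi_p\subseteq\Pi$ and $J_p\supseteq J$ such that:

- $\omega(\Pi_p,J_p)\ge\theta\,\omega(\Pi,J)$;
- every $p'\in\Pi_p$ agrees with $p$ on $J_p$ and has $\psi(p')\ge\psi(p)$.

Fix one such pair for each supported $p$. Fewer than $\theta|\Pi|$ vectors are unsupported. Otherwise, the unsupported vectors would have a spread refinement of weight at least $\theta\,\omega(\Pi,J)$, and a minimizer of $\psi$ on this refinement would be supported by it.

*Supported tables.* Call $y\in Y_j$ *supported* if, for every $v\in[m]$, the set
$$Y_j(y,v)=\{y'\in Y_j:\ \psi_j(y')\ge\psi_j(y),\ y'[v]=y[v]\}$$
has at least $\theta|Y_j|/(2m)$ elements. Fix $v$ and a value of $y[v]$, and consider the tables with this value that fail the test at $v$. They all lie in $Y_j(y,v)$ for the one among them with the least $\psi_j$, so there are fewer than $\theta|Y_j|/(2m)$ of them. Summing over the $2m$ choices shows that fewer than $\theta|Y_j|$ tables are unsupported.

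*Light step.* Suppose that some point $(p,y)$ of the box satisfies (4), has only supported components, and encodes an assignment $\sigma$ with $\sigma|_{J_p}\in\mathcal H$. Move to the light child, and replace $(\Pi,J,\rho)$ by $(\Pi_p,J_p,\sigma|_{J_p})$. For a bit $j$ of a cell $u\in J_p$, replace $Y_j$ by $Y_j(y_j,p_u)$. For every other bit, replace it by $\{y'\in Y_j:\psi_j(y')\ge\psi_j(y_j)\}$. The invariants hold, and (4) holds on the entire new box. For this row, take $I=\emptyset$.

*Heavy step.* If there is no such point, delete all unsupported vectors and tables, and move to the heavy child. Its row holds at every remaining point whose encoded assignment satisfies $\sigma|_{J_p}\in\mathcal H$. For this row and the vector $p$, take $I=J_p$.

*Sizes.* The walk has at most $n$ light steps and fewer than $2^n$ heavy steps. Together, the heavy steps multiply $\omega$ and each $|Y_j|$ by at least $(1-\theta)^{2^n}\ge1/2$. At all times, therefore,
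$$\omega(\Pi,J)\ge\tfrac12\theta^n,\qquad |Y_j|\ge\tfrac12\bigl(\theta/(2m)\bigr)^n2^m=2^{m-\Delta}.$$
Every pair $(\Pi_p,J_p)$ has weight at least $\theta^{n+1}/2=2^{-h}$. Hence all the sets $J$ and $J_p$ have at most $h$ cells.

*The leaf.* The final $\Pi$ contains at least half of a spread set, namely the set after the last light step, or the initial set. Each value of a pointer outside $J$ thus has frequency at most $4/m$ in $\Pi$. Each $Y_j$ is constant in at most $\Delta$ of its $m$ entries. Delete every $p$ that points to such an entry for some bit of a cell outside $J$. By (2), this removes at most a fraction $4\nu\Delta/m\le1/2$ of $\Pi$. The remaining fraction in (i) is at least $\theta^n/4\ge2^{-h}$.

Fix a remaining $p$. For each bit $j$ of a cell $u\notin J$, choose $y_j^0,y_j^1\in Y_j$ with entries 0 and 1 at position $p_u$, and set
$$y_j=y_j^0+\sigma_j(y_j^1-y_j^0).$$
For the bits of cells in $J$, fix any $y_j\in Y_j$. This defines the affine map in (ii). Its values on assignments extending $\rho$ lie in every box of the walk, which gives (iii). ∎

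## Appendix C. A Common Point of the Integer Hulls

In this appendix, $\varphi$ is unsatisfiable.

Every position *requests* the empty label at the root. In addition, each of its open cells in a layer $i<n$, with label $\pi$, requests $\pi0$ at $u_0$ and $\pi1$ at $u_1$. A position on $J$ is *consistent* if:

- no switch cell in $J$ is off;
- every tree cell in $J$ is idle or open and satisfies (H2);
- no cell is requested with two different labels;
- every requested cell in $J$ is open and has the requested label.

Let $\mathcal H$ be the collection of consistent positions. It contains the empty position and is closed under restriction.

The *standard content* for a label $\pi$ consists of the plain fields with label $\pi$, stop flag 0, name 0, and the resulting gate values. It satisfies (H2), because $\varphi$ is unsatisfiable. For $\rho\in\mathcal H$ on $J$, define a fractional assignment $\bar\sigma(\rho)$:

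- on $J$, it equals $\rho$;
- on the plain fields of a cell outside $J$ that $\rho$ requests, it equals the standard content for the requested label;
- on every other bit, it equals $1/2$.

**Lemma C.1 (four solutions).** Let $\rho\in\mathcal H$ be a position on $J$. Let $I\supseteq J$ have at most $\kappa$ cells, and let $B\subseteq\mathbb F_q$ with $|B|\ge6\kappa$. Then $\bar\sigma(\rho)$ is the average of four assignments, each of which extends $\rho$, satisfies the hub, turns off only switches of $B$, and restricts to a consistent position on $I$.

*Proof.* Choose disjoint sets $B_1,B_2\subseteq B$ of at least $2\kappa$ switches each, with switch cells outside $I$. In each layer $i\ge1$, at most $3\kappa$ cells lie in $I$ or are requested by $\rho$. Among the other cells, choose two disjoint *pools* of $3q^4$ cells each. For $\beta=1,2$, we build an assignment $\sigma^\beta$ that equals $\rho$ on $J$.

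*Switches.* The switches of $B_1$ are $00$ in $\sigma^1$ and $11$ in $\sigma^2$. Those of $B_2$ are $11$ in $\sigma^1$ and $00$ in $\sigma^2$. Every other switch outside $J$ is $01$ in $\sigma^1$ and $10$ in $\sigma^2$.

*Tree cells.* Make each cell outside $J$ that $\rho$ requests open, with standard content. Then process the layers $i=0,\dots,n-1$. For each distinct label $\pi$ of an open cell outside $J$ in layer $i$, take two unused cells from pool $\beta$ of layer $i+1$. Make them busy with labels $\pi0$ and $\pi1$, and let all open cells outside $J$ with label $\pi$ address them. A new cell with label $\pi'$ is stopped with a name in $\Gamma(\pi')\cap B_\beta$ if this set is nonempty, and it is open otherwise. Its gate values are computed correctly. All remaining tree cells outside $J$ are idle.

The busy pool cells of a layer have distinct labels, so fewer than $q^4$ of them are open by Lemma A.1. At most $2\kappa+1$ other cells outside $J$ are open. The next layer therefore needs at most $2(q^4+2\kappa+1)\le3q^4$ pool cells, and the construction succeeds.

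*Validity.* Conditions (H1) to (H4) hold by the construction and the consistency of $\rho$. No cell of $I$ is stopped or off. By (H1) and (H3), every request is met by a busy cell with the requested label. Hence $\sigma^\beta|_I$ is consistent.

*Average.* A tree cell outside $J$ that $\rho$ does not request is idle in at least one of $\sigma^1$ and $\sigma^2$, because the pools are disjoint. Its plain fields are unconstrained there, so we choose them to be complementary in the two assignments. The midpoint of $\sigma^1$ and $\sigma^2$ now agrees with $\bar\sigma(\rho)$ except possibly on the shares outside $J$.

Obtain two further assignments by complementing all these shares in $\sigma^1$ and in $\sigma^2$. This changes no masked field and so preserves all the stated properties. The average of the four assignments is $\bar\sigma(\rho)$. ∎

**Proof of Theorem 1(b).** Since $N^\delta\le n$, it suffices to show that no $(\eta,n)$-tree with at most $2^n$ leaves raises the bound. Suppose that one does. Apply Lemma B.1 with the consistent positions to obtain a leaf, $\rho$, $J$, and $\Pi$.

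The relaxation of this leaf misses the hyperplane $x_0=0$, which has dimension $N-1$. By Helly's theorem, there are admissible sets $R_1,\dots,R_N$, possibly with repetitions, such that
$$\{x_0=0\}\cap\bigcap_{i=1}^N\operatorname{conv}X_{R_i}=\emptyset. \tag{5}$$

*Choice of pointers.* A pointer vector $p$ *selects* one of the $m^3$ rows of each switch family, namely the row whose three chosen values agree with $p$. All other rows of that family hold at every binary point with pointers $p$. Let $B_i(p)$ be the set of switches whose selected row is not in $R_i$.

The set $R_i$ omits at least $\eta km^3$ rows, of which at most $m^3$ belong to the hub. Draw $p$ uniformly among the vectors that agree with $\Pi$ on $J$. At most $h$ switches have one of their three cells in $J$. The other switches select uniform rows independently. The number of them in $B_i(p)$ is a sum of independent indicators, and by (1) its mean is at least $\eta k-1-h\ge12\kappa$. The Chernoff bound gives
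$$\Pr\bigl[\,|B_i(p)|<6\kappa\,\bigr]\le \exp(-12\kappa/8)\le \exp(-n^4).$$
Since $N\exp(-n^4)<2^{-h}$, property (i) gives a vector $p\in\Pi$ with $|B_i(p)|\ge6\kappa$ for every $i$. Fix this $p$.

*The common point.* For each $i$, let $I_i$ be the union of $J$ and the sets that property (iii) assigns to the added rows in $R_i$. Then $|I_i|\le(n+1)h\le\kappa$. Apply Lemma C.1 to $\rho$, $I_i$, and $B_i(p)$, and let $\sigma$ be any of the four assignments. The binary point $A_p(\sigma)$ satisfies every row of $R_i$:

- It satisfies all hub rows, because it encodes $\sigma$.
- It satisfies the switch rows of $R_i$, because a switch whose selected row is in $R_i$ lies outside $B_i(p)$ and is on.
- It satisfies the added rows of $R_i$ by (iii), because $\sigma|_{I_i}\in\mathcal H$ and $\mathcal H$ is closed under restriction.

Since $A_p$ is affine, $A_p(\bar\sigma(\rho))\in\operatorname{conv}X_{R_i}$. This point has $x_0=0$ and does not depend on $i$, which contradicts (5). ∎

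## Appendix D. Bounded Budgets

**Proof of Theorem 2.** Call a collection of binary vectors *orthogonal* if no coordinate equals 1 in all of them. In the $e$-Orthogonal Vectors problem, we are given $e$ classes of $n$ vectors of dimension $\lceil\log^2n\rceil$. The question is whether some choice of one vector from each class is orthogonal. Under SETH, no algorithm decides this in time $O(n^{e-\varepsilon'})$ for any $\varepsilon'>0$ (Williams, 2005; see Vassilevska Williams, 2018).

Add $w-e$ classes, each consisting of one all-ones vector. Append $w$ coordinates to every vector, with a 0 in the coordinate of its class and 1 in the others. Now no set of fewer than $w$ vectors is orthogonal, and the orthogonal sets of $w$ vectors correspond to the solutions of the given instance.

Introduce $s$ *registers*, each a vector of binary variables of the same dimension. For each vector $a$, create a family with the clauses of two statements:

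- some register is coordinatewise at most $a$;
- every $w$ registers have a common coordinate equal to 1.

Use a selector variable for the register in the first statement and for the coordinate in the second. The family then has $O(\log^2n)$ literals.

Let $|T|\le s$. If $T$ contains an orthogonal set of $w$ vectors, at most $w$ registers lie below these vectors and have no common 1. Any $w$ registers that include them violate the second statement. If $T$ contains no such set, place the vectors of $T$ in distinct registers and fill the other registers with ones. This satisfies both statements.

Add variables $x_0,v_1,v_2$. Replace each clause $C$ by the four rows $C\vee x_0\vee l_1\vee l_2$, where $l_i\in\{v_i,\neg v_i\}$, and minimize $x_0$. Every point with $v_1=v_2=1/2$ satisfies all rows. Averaging over $v_1$ and $v_2$, as in Appendix A, shows that $g(T)=0$ when the clauses of $T$ are satisfiable. Otherwise, $g(T)=1$.

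Thus a set of at most $s$ families has positive gain exactly when it contains an orthogonal set of $w$ vectors, which can be tested in polylogarithmic time. Each such set of $w$ vectors is a zero-marginal group. The $w-e$ added vectors, together with any $e$ others, form a prediction that misses at most $e$ of its members.

The program has $k=en+w-e$ families and is built in time $n^{1+o(1)}$. Run the assumed algorithm up to its time bound and test its output. This decides $e$-Orthogonal Vectors in time $O(n^{e-\varepsilon})+n^{1+o(1)}$, contrary to SETH. ∎
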